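\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Rank and Width in Delayed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decisions produce an early signal and a late outcome. If the signal carries the whole effect of
the action, and the action-to-state matrix $P$ is known, the cost of learning ought to depend only on
the variety of behaviours in $P$. Existing guarantees still count either the actions or the states.
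In terms of the rank $r$ of $P$ and the horizon $T$ alone, they give nothing better than $r\sqrt T$.
We remove both counts. If every row of $P$ is within $\varepsilon$ of an $r$-dimensional subspace in
$\ell_1$, then against adversarial losses and arbitrary delays of total length $D$ we prove regret
$O(\sqrt{rT}+\sqrt{D\log(3r)}+\varepsilon T)$. A catalogue of rank $r$ is therefore no harder than a
delayed bandit with $r$ arms, however many actions and states it has. For matrices of any rank we
prove $O(\sqrt{\varrho T}+\sqrt{CD})$, where $C$ is the Shannon capacity of $P$ and the
\emph{effective rank} $\varrho$ is built from the errors of its best low-rank approximations. Lower
bounds match up to universal constants, for every $r\ge2$ and $\varepsilon$ and for every sequence of
approximation errors bounded by one. Both upper bounds are new even without delay. The gain is due to
the state: if it is hidden, $r\sqrt T$ is unavoidable.
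\end{abstract}

\section{Introduction}

Operational menus are assembled from parts. A page is a choice of item for every slot, a promotion is
a choice of discount for every product, and a routing policy is a choice for every type of request.
The number of actions is exponential in the number of parts. The early signals are no fewer, since a
session log or a dwell time can take very many values. What may remain small is the number of
directions in which the choice of action can move the distribution of the signal.

\citet{baghi2026} argues that this variety, and not the length of the menu, should set the cost of
learning from late outcomes: a large catalogue with six underlying behaviours should cost what six
actions cost. Her algorithm shares each outcome among the actions that could have produced the
observed state. With $K$ actions and delay $d$ its regret is of order $\sqrt{(\bar v-1+d)T\log K}$,
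where $\bar v-1$ is the $\chi^2$ capacity of the action-to-state matrix $P$ \citep{eldowa2024}. This
leaves the claim unproved for large menus. There $\log K$ is itself a dimension, it multiplies both
terms, and it cannot be deleted from a bound in $\bar v$ (Appendix~\ref{app:rel}). If $P$ has rank $r$
then $\bar v\le r$, and the menu can be thinned to a net with $\log K=O(r\log T)$. Up to logarithms
this gives $r\sqrt T+\sqrt{rdT}$, a factor $\sqrt r$ above the cost of $r$ actions in both terms.

We prove the claim with no such loss. Theorem~\ref{thm:rank} attains, for every matrix of rank $r$,
the optimal rate of the $r$-armed delayed bandit, and it tolerates an error in the rank at no cost in
the dimension. Theorem~\ref{thm:width} covers matrices that have no particular small rank. It charges
each scale of approximation only for what the coarser scales left unexplained.
Theorem~\ref{thm:lower} shows that both bounds are minimax optimal up to universal constants. Neither
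$K$ nor the size of the state space $\Sset$ appears in any of them (Table~\ref{tab:settings}).

\begin{table}[ht]\centering\small
\caption{Leading terms of the regret when $P$ is known. Here $r=\rank P$, $C$ is the Shannon capacity,
$\varrho$ is defined in Section~\ref{sec:setting}, and $D$ is the total delay. One has
$e^C\le\bar v\le r\le\min\{K,|\Sset|\}$.}
\label{tab:settings}
\begin{tabular}{@{}llll@{}}
\toprule
 & losses & exploration term & delay term \\
\midrule
\citet{zimmert2020} & adversarial & $\sqrt{KT}$ & $\sqrt{D\log K}$ \\
\citet{eldowa2023} & adversarial & $\sqrt{|\Sset|CT}$ & no delay \\
\citet{eldowa2024} & adversarial & $\sqrt{(\bar v-1)T\log K}$ & no delay \\
\citet{liu2024} & stochastic & $\widetilde O(\sqrt{rT\log K})$ & no delay \\
\citet{baghi2026} & adversarial & $\sqrt{(\bar v-1)T\log K}$ & $\sqrt{dT\log K}$ \\
\citet{drazkowski2026} & adversarial & $\sqrt{\min\{K,|\Sset|\}T}$ & no delay \\
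Theorem~\ref{thm:rank} & adversarial & $\sqrt{rT}$ & $\sqrt{D\log r}$ \\
Theorem~\ref{thm:width} & adversarial & $\sqrt{\varrho T}$ & $\sqrt{CD}$ \\
\bottomrule
\end{tabular}
\end{table}

Without delay, the closest result is that of \citet{drazkowski2026}. They apply the Tsallis entropy to
both actions and states and pay for the shorter side of the matrix, where we pay for its rank. The
rank was brought to this model by \citet{liu2024}, through a reduction to linear bandits that discards
the observed state. Theorem~\ref{thm:lower}(c) shows that no such reduction can reach $\sqrt{rT}$.
Appendix~\ref{app:rel} gives the origins of the tools we use.

\section{Problem formulation}\label{sec:setting}

We use the model of \citet{baghi2026} and let the delays vary. There are $T\ge2$ rounds, $K$ actions,
a finite state space $\Sset$ and a known row-stochastic matrix $P\in[0,1]^{K\times\Sset}$, with rows
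$P_a$ and no zero column. Distributions are row vectors, so playing $x$ produces the state law $xP$.
In round $t$ the learner picks $A_t$ and sees $S_t\sim P_{A_t}$. A loss $X_t\in[0,1]$ is then drawn,
with fresh randomness, from a law that depends only on $(t,A_t,S_t)$ and has mean $\theta_t(S_t)$. It
is delivered, together with its index $t$, at the end of round $t+d_t$.

The laws of the losses and the delays $d_t\ge0$ are arbitrary but fixed before play. The learner knows
$T$ and a number $D>0$ with $\sum_td_t\le D$. With $c_t=P\theta_t$, the pseudo-regret is
\[
\Ex[R_T]=\Ex\Bigl[\sum_tc_t(A_t)\Bigr]-\min_a\sum_tc_t(a).
\]
Logarithms are natural unless marked, $0/0=0$, and operations on vectors act coordinatewise.

\textbf{Widths.} The error of the best description of $P$ by a channel of rank $r$ is the \emph{width}
\[
\kappa_r=\min\Bigl\{\max_a\KL(P_a\,\|\,M_a):\ M\in[0,1]^{K\times\Sset}\text{ row-stochastic},\
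\rank M\le r\Bigr\}.
\]
The minimum exists by compactness and lower semicontinuity. The widths do not increase with $r$, and
they vanish from $r=\rank P$ on. A stochastic matrix of rank one has equal rows, so $C=\kappa_1$ is the
Shannon capacity of $P$, by the redundancy--capacity theorem. The \emph{effective rank} is
\[
\varrho=\Bigl(\sum_{j=0}^{J}\sqrt{2^j\kappa_{2^j}}\Bigr)^2,\qquad J=\lceil\log_2T\rceil .
\]

\section{Pooling without counting}\label{sec:alg}

Both upper bounds come from one algorithm, \textsc{Floored-MD}, run with two different regularisers.
It is mirror descent on the play distribution $x$, with one step for each arriving outcome. The step
uses the estimate
\[
g(a)=\frac{Q_x(a,S_t)\,X_t}{\max\{q_t(S_t),\,b_{S_t}\}} .
\]
Here $q_t$ is the state law under which round $t$ was played and $Q_x$ is a low-rank stand-in for $P$.
The \emph{floor} $b$ is computed from the iterate at the moment the outcome arrives. With $Q_x=P$ and
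$b=0$ this is the pooled estimate of \citet{baghi2026}. Appendix~\ref{app:floor} has the details.

\begin{theorem}\label{thm:rank}
Let $Q$ be a real matrix of rank at most $r\ge1$ with $\|P_a-Q_a\|_1\le\varepsilon$ for every $a$. Then
\textup{\textsc{Floored-MD}} with the regulariser of Appendix~\ref{app:rank} satisfies
\[
\Ex[R_T]\le21\sqrt{rT}+6\sqrt{D\log(3r)}+6\varepsilon T .
\]
\end{theorem}

The rank is the ordinary one. The rows of $P$ need not be mixtures of $r$ distributions, and $Q$ may
have negative entries. The error $\varepsilon$ is not multiplied by $\sqrt r$, as it is in misspecified
linear bandits \citep{lattimore2020}.

The regulariser is a Tsallis entropy on the states, with each state weighted by its $\ell_1$ Lewis
weight, plus a Shannon entropy for the delay. The Lewis weights sum to $r$, so the Tsallis part has
range $O(\sqrt r)$ however many states there are. They also put the columns of $Q$ in isotropic
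position, and a correlation inequality then bounds the variance of the estimate by $O(\sqrt r)$ as
well. The remaining obstacle is stability. Inside a subspace, lowering the probability of one state
can multiply that of another many times over. We define the floor by a fixed-point equation that
bounds these changes, and the same equation bounds the bias of the floor by four times the variance.

\begin{theorem}\label{thm:width}
For every $P$, \textup{\textsc{Floored-MD}} with the regulariser of Appendix~\ref{app:width} satisfies
\[
\Ex[R_T]\le24\sqrt{\varrho T}+7\sqrt{CD}+1 .
\]
\end{theorem}

Exploration is charged for all the widths, and waiting only for the first. Since $C\le\log\bar v$,
overlap between actions lowers the delay term too, and drives it to zero as the rows of $P$ merge. The
regulariser is a weighted sum of the functions $x\mapsto\KL(xP\,\|\,xM)$, over approximants $M$ of
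ranks $1,2,4,\dots$. Each has range at most the corresponding width. Its curvature controls the part
of a move that the approximant, with its columns rescaled, fails to predict. Rescaling columns does
not raise the rank, so every move splits into low-rank increments that are paid for separately.

\paragraph{The costs that remain.} The minimax regret of a class of matrices is the supremum, over its
members of every size, of the smallest worst-case regret of an algorithm that knows the matrix.

\begin{theorem}\label{thm:lower}
Let every delay equal $d$, where $0\le d\le T/2$. All constants below are universal.
\begin{enumerate}
\item[(a)] For $r\ge2$ and $0\le\varepsilon\le\frac12$, the matrices that satisfy the hypothesis of
Theorem~\ref{thm:rank} have minimax regret
$\Theta\bigl(\min\{T,\ \sqrt{rT}+\sqrt{dT\log r}+\varepsilon T\}\bigr)$.
\item[(b)] For every sequence $1\ge k_0\ge\dots\ge k_J\ge0$, the matrices with $\kappa_{2^j}\le k_j$
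for all $j\le J$ have minimax regret
$\Theta\bigl(\sum_{j=0}^J\sqrt{2^jk_jT}+\sqrt{k_0dT}\bigr)$.
\item[(c)] If the learner never sees the states, then for $r\ge2$ and $T\ge r^2$ some matrix of rank at
most $r$ forces regret at least $r\sqrt T/100$.
\end{enumerate}
\end{theorem}

In (b) the whole sum is necessary, and not just its largest term, because a single instance can be
hard at all scales at once. If $k_0>1$, applying (b) to the sequence $\min\{k_j,1\}$ shows that
Theorem~\ref{thm:width} is still optimal within a factor $O(\sqrt{k_0})$.

\section{Examples}

\textbf{Polynomial response.} Let the state be a dwell time recorded on a grid, and let each row of $P$
be a common base weight times a polynomial of degree below $r$. Theorem~\ref{thm:rank} gives
$O(\sqrt{rT}+\sqrt{D\log(3r)})$, however fine the grid and however many such rows are offered.

\textbf{Smooth response.} Write $P_a=\mu f_a$ for a distribution $\mu$, and suppose that each $f_a$ is
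uniformly within $e_r$ of a function $\tilde f_a$ from a fixed $r$-dimensional space. The rows
$\mu(\tilde f_a+e_r)$ dominate $P_a$ and have mass at most $1+2e_r$. Normalising them shows that
$\kappa_{r+1}\le\log(1+2e_r)$. Now let $\Sset\subset[0,1]$, with $0\le f_a\le H$ and $|f_a''|\le H$ on
$[0,1]$. Linear interpolation gives $e_r=O(H/r^2)$, and $C\le\log H$. Hence $\varrho=O(H)$, and for
fixed $H$ Theorem~\ref{thm:width} gives $O(\sqrt{T+D})$ although the rank is unbounded. Applying a
bound in $\log K$ to a uniform net of this class gives only $T^{3/5}$, even without delay.

\textbf{Rare engagement.} Let action $a$ lead to a state of its own with probability $p$, and to a
common state otherwise. Averaging the rows within $r$ groups gives $\kappa_r\le p\log\lceil K/r\rceil$,
so $\varrho=O(pK)$ and the regret is $O(1+\sqrt{pKT}+\sqrt{pD\log K})$. At $p=1$ this is the rate of
\citet{zimmert2020}.

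\section{Discussion}

When a known matrix links actions to the states that determine the outcome, neither side of the matrix
needs to be counted. Its rank takes the place of the number of arms in the optimal delayed-bandit rate,
and its widths give the rate when the rank is large. Three limitations remain. The bounds are optimal
over classes, and we do not claim that they improve on the bound in $\bar v$ for every single matrix.
The approximants that define $\varrho$ may be hard to find, although the proof accepts any approximants
and pays for their errors. Finally, the delay terms are worst-case over the losses and do not shrink
when the losses drift slowly.

\appendix

\section{The floored estimator}\label{app:floor}

Fix $\alpha\in(0,1/T]$ and let $\X$ be the set of distributions with $x(a)\ge\alpha/K$ for every $a$.
Let $F$ be convex and differentiable on an open convex set containing $\X$, and put
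\[
B(x',x)=F(x')-F(x)-\ip{\nabla F(x)}{x'-x},\qquad\Gamma=\max_\X F-\min_\X F .
\]
A \emph{floor system} for $F$ with parameters $(\varepsilon,\sigma,\gamma)$ assigns to each $x\in\X$ a
matrix $Q_x\in\R^{K\times\Sset}$, vectors $b,n\in[0,\infty)^\Sset$ and a seminorm $\|\cdot\|$ on
$\R^K$. For every $x'\in\X$, with $u=x'-x$, these must satisfy the following.
\begin{enumerate}
\item[(F1)] $\sum_s(x'Q_x-x'P)_s^+\le\varepsilon$ and $\|xQ_x-xP\|_1\le\varepsilon$.
\item[(F2)] $|(uQ_x)_s|\le\sqrt{n_s}\,\|u\|$ and $2\sqrt{n_s}\le b_s$ for every $s$, and
$B(x',x)\ge\|u\|^2/4$ if $\|u\|\le2$.
\item[(F3)] $\sum_sn_s/b_s\le\sigma$ and $\sum_s(b-xP)_s^+\le2\varepsilon+4\sigma$.
\item[(F4)] $\|uQ_x\|_1^2\le4\gamma B(x',x)$.
\end{enumerate}
In order, they bound the error of the stand-in, the effect of one step, the variance and bias of the
estimate, and the movement of the state law.

\paragraph{The algorithm.} Given $F$ and a floor system, \textsc{Floored-MD} starts at a minimiser $x$
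of $F$ on $\X$. Ties are broken by a fixed rule. Round $t$ has two steps.
\begin{enumerate}
\item \emph{Play.} Draw $A_t\sim x$, observe $S_t$, and store $S_t$ and $q_t(S_t)$, where $q_t=xP$.
\item \emph{Update.} For each round $t'$ whose outcome now arrives, in increasing order of $t'$, take
$Q_x$ and $b$ at the current $x$ and set
\[
g=\frac{Q_x(\cdot,S_{t'})\,X_{t'}}{\max\{q_{t'}(S_{t'}),\,b_{S_{t'}}\}},\qquad
x\leftarrow\arg\min_{x'\in\X}\bigl\{\ip{x'}{g}+B(x',x)\bigr\}.
\]
\end{enumerate}

\begin{proposition}\label{prop:main}
\textup{\textsc{Floored-MD}} satisfies $\Ex[R_T]\le\Gamma+6\sigma T+3\gamma D+6\varepsilon T+\alpha T$.
\end{proposition}

\textbf{Proof idea.} The floor only lowers the estimated state losses, which is harmless for the
comparator. The learner pays for the mass that the floor adds and for the distance its iterate travels
while an outcome is in flight. That distance is bounded by the mirror descent inequality itself, with
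the iterate that was played as the comparator.

\begin{proof}
\emph{Arrival order.} For the analysis, let the outcomes outstanding after round $T$ be processed too.
There are then $T$ updates, in lexicographic order of $(t+d_t,t)$, and the $k$th takes $x^k$ to
$x^{k+1}$ using $g_k$. Round $t$ plays $x^{i(t)}$, where $i(t)=1+\#\{t':t'+d_{t'}<t\}$, and is
processed in update $k(t)\ge i(t)$. These indices are deterministic. Since $k(\cdot)$ is a permutation,
\begin{equation}\label{eq:lags}
\sum_t\bigl(k(t)-i(t)\bigr)=\sum_t\bigl(t-i(t)\bigr)=\sum_t\#\{t':t'<t\le t'+d_{t'}\}\le D .
\end{equation}
Generate each round from its play distribution and an independent seed. Let $\Ex_k$ denote conditioning
on the seeds of the first $k-1$ rounds processed. By induction these seeds determine $x^1,\dots,x^k$.
So for $k=k(t)$, under $\Ex_k$ the state $S_t$ has law $q_t$, and $X_t$ has mean $\theta_t(S_t)$ given
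$S_t$. With $b$ taken at $x^k$, it follows that
\begin{equation}\label{eq:mean}
\Ex_k[g_k]=Q_{x^k}\theta'_k,\qquad\text{where}\quad
\theta'_k=\frac{\theta_t\,q_t}{\max\{q_t,b\}}\quad\text{and}\quad0\le\theta'_k\le\theta_t .
\end{equation}

\emph{One step.} Let $\zeta_k=\sqrt{n_{S_t}}/\max\{q_t(S_t),b_{S_t}\}$, with $n$ also taken at $x^k$.
By (F2), $\zeta_k\le\frac12$ and $|\ip{u}{g_k}|\le\zeta_k\|u\|$ for $u=x'-x^k$ and $x'\in\X$. By (F3),
$\Ex_k[\zeta_k^2]\le\sum_sn_s/b_s\le\sigma$. If $\|u\|\le2$ then
\[
-\ip{u}{g_k}-B(x',x^k)\le\zeta_k\|u\|-\|u\|^2/4\le\zeta_k^2 .
\]
If $\|u\|>2$, convexity gives
$B(x',x^k)\ge\frac{\|u\|}{2}B\bigl(x^k+2u/\|u\|,\,x^k\bigr)\ge\|u\|/2$, so the left side is at most
zero. The optimality condition for $x^{k+1}$ reads
$\ip{x^{k+1}-y}{g_k}\le B(y,x^k)-B(y,x^{k+1})-B(x^{k+1},x^k)$ for all $y\in\X$. Combining it with the
bound just proved, at $x'=x^{k+1}$, gives
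\begin{equation}\label{eq:step}
\ip{x^k-y}{g_k}\le B(y,x^k)-B(y,x^{k+1})+\zeta_k^2\qquad\text{for all }y\in\X .
\end{equation}

\emph{Movement.} Fix $i$. Let $N_{i,k}=\|(x^i-x^k)Q_{x^k}\|_1$ and $\beta_\ell=\Ex B(x^i,x^{i+\ell})$.
By (F4) and Jensen's inequality, $\Ex N_{i,i+\ell}\le2\sqrt{\gamma\beta_\ell}$. Take $y=x^i$ and
$k=i+\ell$ in \eqref{eq:step}. By \eqref{eq:mean}, $\Ex_k\ip{x^i-x^k}{g_k}\le N_{i,k}$, and therefore
\[
\beta_{\ell+1}\le\beta_\ell+2\sqrt{\gamma\beta_\ell}+\sigma\le(\sqrt{\beta_\ell}+\sqrt\gamma)^2+\sigma .
\]
Induction from $\beta_0=0$ gives $\sqrt{\beta_\ell}\le\ell\sqrt\gamma+\sqrt{\ell\sigma}$. Hence
\begin{equation}\label{eq:move}
\Ex N_{i,i+\ell}\le2\gamma\ell+2\sqrt{\gamma\ell\sigma}\le3\gamma\ell+\sigma .
\end{equation}

\emph{Regret.} Let $x^\star\in\X$ mix the best action with the uniform distribution, giving the latter
weight $\alpha$. Comparing with $x^\star$ costs at most $\alpha T$. Fix $t$ and write $i=i(t)$,
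$k=k(t)$, $Q=Q_{x^k}$, $\theta'=\theta'_k$ and $p=x^kP$. Since
$\max\{q_t,b\}\le p+(q_t-p)^++(b-p)^+$, condition (F3) gives
\[
\ip{q_t}{\theta_t}=\ip{\max\{q_t,b\}}{\theta'}
\le\ip{p}{\theta'}+\sum_s(q_t-p)_s^++2\varepsilon+4\sigma .
\]
Both $p$ and $q_t=x^iP$ have mass one, so $\sum_s(q_t-p)_s^+=\sum_s(p-q_t)_s^+$. This is at most
$2\varepsilon+N_{i,k}$ by (F1), because $p-q_t=(p-x^kQ)+(x^k-x^i)Q+(x^iQ-q_t)$. Also by (F1),
\[
\ip{p}{\theta'}\le\ip{x^kQ}{\theta'}+\varepsilon,\qquad
\ip{x^\star P}{\theta_t}\ge\ip{x^\star P}{\theta'}\ge\ip{x^\star Q}{\theta'}-\varepsilon .
\]
Together with \eqref{eq:mean}, these give
\[
\ip{x^i-x^\star}{c_t}\le\Ex_k\ip{x^k-x^\star}{g_k}+N_{i,k}+6\varepsilon+4\sigma .
\]
Take expectations and sum over $t$. The first terms total at most $\Gamma+\sigma T$ by
\eqref{eq:step}, since $B(x^\star,x^1)\le\Gamma$ at a minimiser $x^1$. The second terms total at most
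$3\gamma D+\sigma T$ by \eqref{eq:lags} and \eqref{eq:move}.
\end{proof}

Condition (F2) is circular. A higher floor permits larger moves, over which less curvature can be
guaranteed, and less curvature calls for a higher floor. The next lemma resolves this and bounds the
mass added.

\begin{lemma}[Floor]\label{lem:floor}
Let $b^0$ be a positive vector, and let $n(\cdot)$ map positive vectors to nonnegative vectors of the
same length. Suppose that $n(b')\le e^{3t/2}n(b)$ whenever $\|\log b'-\log b\|_\infty\le t$. Then there
is a unique positive $b$ with $b=\max\{b^0,2\sqrt{n(b)}\}$, and it satisfies
$\sum_s(b_s-b^0_s)\le4\sum_sn_s(b)/b_s$.
\end{lemma}

\begin{proof}
The map $\log b\mapsto\log\max\{b^0,2\sqrt{n(b)}\}$ contracts the supremum norm by the factor $3/4$, so
it has a unique fixed point. Wherever $b_s>b^0_s$ we have $b_s=4n_s(b)/b_s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}: the rank}\label{app:rank}

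We use the following theorem of \citet{lewis1978}, and include its short proof.

\begin{lemma}[Lewis weights]\label{lem:lewis}
Let $Q$ have rank $r\ge1$ and let $\Sset_0$ index its nonzero columns. There are weights $w_s>0$ and
unit vectors $z_s\in\R^r$ for $s\in\Sset_0$, and vectors $y_a\in\R^r$, such that
$Q(a,s)=w_s\ip{z_s}{y_a}$ and $\sum_sw_sz_sz_s^\top=I$. Consequently $\sum_sw_s=r$, and
$y(x)=\sum_ax(a)y_a$ satisfies $\|y(x)\|_2\le\|xQ\|_1$.
\end{lemma}

\begin{proof}
Factor $Q(a,s)=\ip{\phi_s}{\psi_a}$, where the nonzero vectors $\phi_s$ span $\R^r$. Let $U$ maximise
$\det U$ on the compact set where $\sum_s\|U\phi_s\|_2=r$. Then $U$ is invertible. Put
$w_s=\|U\phi_s\|_2$, $z_s=U\phi_s/w_s$ and $y_a=U^{-\top}\psi_a$. By homogeneity, $U$ maximises
$\log\det U-r\log\sum_s\|U\phi_s\|_2$. Differentiating along $(I+tE)U$ gives
$\tr E=\sum_sw_sz_s^\top Ez_s$ for every matrix $E$, which is the stated identity. Its trace is
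$\sum_sw_s=r$. Finally, $\|y\|_2^2=\sum_sw_s\ip{z_s}{y}^2\le\|y\|_2\sum_sw_s|\ip{z_s}{y}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The bound is trivial if $\varepsilon>\frac12$. Otherwise $Q\ne0$, and we may take $r=\rank Q$. The bound
is also trivial if $T<16r$, so assume $T\ge16r$. Raise $\varepsilon$ to $1/(6T)$ if it is smaller, which
adds at most one to $6\varepsilon T$. Sums over states run over $\Sset_0$.

\emph{The regulariser.} Put $\delta=\varepsilon/r$, $\eta=1/\sqrt T$, $\gamma=\sqrt{\log(3r)/D}$, and
\[
h(v)=\frac{1}{\eta v^{3/2}}+\frac{1}{\gamma v},\qquad
\rho_s(x)=|\ip{z_s}{y(x)}|+\delta,\qquad m(x)=\sum_sw_s\rho_s(x).
\]
On $\X$ we have $m(x)=\|xQ\|_1+\varepsilon\in[1,1+2\varepsilon]\subseteq[1,2]$, and $\rho_s(x)\le2$ by
Lemma~\ref{lem:lewis}. Let $f$ be the function on $\R$ with $f(0)=f'(0)=0$ and $f''(v)=h(|v|+\delta)$,
and set $F(x)=\sum_sw_sf(\ip{z_s}{y(x)})$. This is convex and twice continuously differentiable. Up to
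an additive constant,
\[
F=\frac1\eta\Bigl[\frac{2m}{\sqrt\delta}-4\sum_sw_s\sqrt{\rho_s}\Bigr]
+\frac1\gamma\Bigl[\sum_sw_s\rho_s\log\rho_s+\Bigl(\log\frac1\delta-1\Bigr)m\Bigr].
\]
Since $\sum_sw_s\sqrt{\rho_s}\le\sqrt{rm}$, the first bracket varies on $\X$ by at most
$4\sqrt{\varepsilon r}+4\sqrt{2r}\le8.5\sqrt r$. In the second bracket the sum is at most $2\log2$, and
by Jensen's inequality it is at least $m\log(m/r)\ge-2\log r$. The last term varies by at most
$2\varepsilon(\log(r/\varepsilon)+1)\le\log r+2/e+1$. Hence
\begin{equation}\label{eq:range}
\Gamma\le8.5\sqrt r/\eta+3\log(3r)/\gamma .
\end{equation}
For $u=x'-x$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
B(x',x)=\int_0^1(1-t)\sum_sw_s\,h\bigl(\rho_s(x+tu)\bigr)\ip{z_s}{y(u)}^2\,dt .
\end{equation}

\emph{The floor.} Fix $x\in\X$ and take $Q_x=Q$, so that (F1) holds. For positive $b$ on $\Sset_0$ let
\[
G(b)=\sum_sw_s\,h(b_s/w_s)\,z_sz_s^\top,\qquad n_s(b)=w_s^2\,z_s^\top G(b)^{-1}z_s .
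\]
Changing the argument of $h$ by a factor within $e^{\pm t}$ changes its value by a factor within
$e^{\pm3t/2}$. The same bounds pass to $G$ and $G^{-1}$ in the positive definite order. So
Lemma~\ref{lem:floor} applies with $b^0_s=w_s\rho_s(x)$. Let $b$ be its fixed point, and write
$G=G(b)$, $n=n(b)$ and $\beta_s=b_s/w_s\ge\rho_s(x)$. Outside $\Sset_0$ put $b_s=n_s=0$. Define
$\|u\|^2=y(u)^\top G\,y(u)$.

\emph{Condition (F2).} Cauchy--Schwarz gives $|(uQ)_s|\le\sqrt{n_s}\|u\|$, and $2\sqrt{n_s}\le b_s$ by
construction. If $\|u\|\le2$ it follows that $|\ip{z_s}{y(u)}|\le\beta_s$, and so
$\rho_s(x+tu)\le(1+t)\beta_s$. By \eqref{eq:taylor},
\[
B(x',x)\ge\|u\|^2\int_0^1(1-t)(1+t)^{-3/2}\,dt=(6-4\sqrt2)\|u\|^2\ge\|u\|^2/4 .
\]

\emph{Condition (F3).} This is the step at which the rank replaces the number of states. Let
\[
Z=\sum_s\frac{n_s}{b_s}=\tr\Bigl(G^{-1}\sum_sw_s\beta_s^{-1}z_sz_s^\top\Bigr).
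\]
Take an orthonormal eigenbasis $e_1,\dots,e_r$ of $G$ and put $\mu_i(s)=w_s\ip{z_s}{e_i}^2$. By
Lemma~\ref{lem:lewis}, each $\mu_i$ is a probability distribution and $\sum_i\mu_i(s)=w_s$. The $i$th
eigenvalue of $G$ is $\Ex_{\mu_i}[h(\beta)]\ge\Ex_{\mu_i}[\beta^{-3/2}]/\eta$. An increasing and a
decreasing function of one random variable have nonpositive covariance, so
$\Ex_{\mu_i}[\beta^{-1}]\le\Ex_{\mu_i}[\beta^{1/2}]\,\Ex_{\mu_i}[\beta^{-3/2}]$. Therefore
\[
Z=\sum_{i=1}^r\frac{\Ex_{\mu_i}[\beta^{-1}]}{\Ex_{\mu_i}[h(\beta)]}
\le\eta\sum_{i=1}^r\Ex_{\mu_i}[\beta^{1/2}]=\eta\sum_sw_s\sqrt{\beta_s}
\le\eta\Bigl(r\sum_sb_s\Bigr)^{1/2}\le\eta\sqrt{r(2+4Z)},
\]
where the last step uses Lemma~\ref{lem:floor} and $m(x)\le2$. Put $c=\eta\sqrt r\le\frac14$. Solving
$Z^2\le c^2(2+4Z)$ gives $Z\le c\,(2c+\sqrt{2+4c^2})\le2c$, so we take $\sigma=2\eta\sqrt r$. Since
$b^0=|xQ|+\delta w$ and $xP\ge0$, we also have
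\[
\sum_s(b-xP)_s^+\le\|xQ-xP\|_1+\delta r+4Z\le2\varepsilon+4\sigma .
\]

\emph{Condition (F4).} At each point of the segment from $x$ to $x'$, Cauchy--Schwarz gives
\[
\|uQ\|_1^2\le m\sum_s\frac{w_s\ip{z_s}{y(u)}^2}{\rho_s}\le2\gamma\sum_sw_sh(\rho_s)\ip{z_s}{y(u)}^2 .
\]
Integrating against $1-t$ and using \eqref{eq:taylor} gives $\|uQ\|_1^2\le4\gamma B(x',x)$.

Proposition~\ref{prop:main} and \eqref{eq:range} now give, in terms of the original $\varepsilon$,
\[
\Ex[R_T]\le20.5\sqrt{rT}+6\sqrt{D\log(3r)}+6\varepsilon T+2 .
\]
Since $T\ge16r$, the final constant is at most $0.5\sqrt{rT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}: the widths}\label{app:width}

\textbf{Proof idea.} Rescale the columns of each approximant so that it predicts the state law exactly
at the current $x$. When $x$ moves, the approximants make a sequence of predictions of the new law.
The regulariser penalises the difference between consecutive predictions. That difference lies in a
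space whose dimension is at most the sum of the two ranks, and its variance is charged accordingly.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
If $C=0$ the rows of $P$ agree and there is no regret, so let $C>0$. Write $k_j=\kappa_{2^j}$. Let
$L\ge1$ be the least $j\le J$ with $k_j=0$, or $L=J$ if there is none. For $j\le L$ let $M_j$ attain
$k_j$. Since $k_j$ is finite and $P$ has no zero column, $xP$ and $xM_j$ are positive whenever $x$ is.

\emph{The regulariser.} The function $\Phi_j(x)=\sum_s(xP)_s\log\bigl((xP)_s/(xM_j)_s\bigr)$ is smooth
on the positive orthant. By joint convexity of relative entropy it is convex, and $0\le\Phi_j\le k_j$
on $\X$. Set
\[
F=\sum_{j=1}^L\lambda_j(\Phi_{j-1}+\Phi_j)+\frac2\gamma(\Phi_0+\Phi_L),\qquad
\lambda_j=6\sqrt{\frac{2^{j-1}T}{k_{j-1}}},\qquad\gamma=\sqrt{\frac{4C}{3D}} .
\]
Then $\Gamma\le\sum_{j=1}^L2\lambda_jk_{j-1}+4C/\gamma$.

Fix $x,x'\in\X$ and put $u=x'-x$, $q=xP$, $q'=x'P$ and $p_j=xM_j$. The rescaled approximants and their
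predictions are
\[
W_j=M_j\diag(q/p_j),\qquad m_j=x'W_j .
\]
We have $xW_j=q$ for every $j$, and $m_0=q$ because $M_0$ has equal rows. Direct differentiation shows
that the Bregman divergence of $\Phi_j$ is
\[
B_j(x',x)=\sum_s\Bigl(q'_s\log\frac{q'_s}{m_{j,s}}-q'_s+m_{j,s}\Bigr)
\ge\bigl\|\sqrt{q'}-\sqrt{m_j}\bigr\|_2^2 ,
\]
where the inequality follows from $\log v\ge2(1-v^{-1/2})$. By the triangle inequality, for all $i,j$,
\begin{equation}\label{eq:hell}
B_i(x',x)+B_j(x',x)\ge\tfrac12\bigl\|\sqrt{m_i}-\sqrt{m_j}\bigr\|_2^2 .
\end{equation}

\emph{The floor.} The matrix $V_j=W_j-W_{j-1}$ has rank at most $3\cdot2^{j-1}$, and
$uV_j=m_j-m_{j-1}$. For positive $b$ define
\[
\ell_{j,s}(b)=\max\Bigl\{v_s^2:\ v\text{ in the row space of }V_j,\ \sum_{s'}\frac{v_{s'}^2}{b_{s'}}\le1\Bigr\},
\qquad n_s(b)=\sum_{j=1}^L\frac{4\,\ell_{j,s}(b)}{\lambda_j}.
\]
The numbers $\ell_{j,s}(b)/b_s$ are the diagonal entries of the orthogonal projection onto the row space
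of $V_j\diag(b^{-1/2})$, so they sum over $s$ to $\rank V_j$. If $b'\le e^tb$ then $n(b')\le e^tn(b)$.
So Lemma~\ref{lem:floor} applies with $b^0=q$. Let $b$ be its fixed point and $n=n(b)$, and define
\[
\|u\|^2=\sum_{j=1}^L\frac{\lambda_j}4\sum_s\frac{(uV_j)_s^2}{b_s},\qquad
Q_x=W_L\diag(\pi),\quad\text{where }\pi=\min\{1,p_L/q\}.
\]
We verify the four conditions with $\varepsilon=\sqrt{k_L/2}$ and
$\sigma=\sum_{j=1}^L12\cdot2^{j-1}/\lambda_j$.

\emph{Condition (F1).} We have $0\le Q_x\le M_L$ entrywise and $xQ_x=\min\{p_L,q\}$. The two quantities
in (F1) are therefore at most the total variation distances from $x'M_L$ to $x'P$ and from $xM_L$ to
$xP$. Pinsker's inequality bounds both by $\varepsilon$.

\emph{Condition (F2).} For every $i\le L$ and every $s$, Cauchy--Schwarz over the levels gives
\[
|m_{i,s}-q_s|\le\sum_{j=1}^L|(uV_j)_s|\le\sqrt{n_s}\,\|u\| .
\]
Since $uQ_x=\pi(m_L-q)$ and $\pi\le1$, the first inequality of (F2) follows. The second holds by
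construction. If $\|u\|\le2$, the display gives $m_i\le q+b\le2b$ for every $i$. Hence
$(\sqrt{m_j}+\sqrt{m_{j-1}})^2\le8b$, and \eqref{eq:hell} yields
\[
B(x',x)\ge\sum_{j=1}^L\frac{\lambda_j}2\sum_s\frac{(uV_j)_s^2}{8b_s}=\frac{\|u\|^2}4 .
\]

\emph{Condition (F3).} We have $\sum_sn_s/b_s=\sum_j4\rank(V_j)/\lambda_j\le\sigma$, and
Lemma~\ref{lem:floor} gives $\sum_s(b_s-q_s)\le4\sigma$.

\emph{Condition (F4).} The nonnegative vectors $x'Q_x=\pi m_L$ and $xQ_x=\pi m_0$ have mass at most one.
By Cauchy--Schwarz and \eqref{eq:hell},
\[
\|uQ_x\|_1^2\le4\bigl\|\sqrt{\pi m_L}-\sqrt{\pi m_0}\bigr\|_2^2
\le8\bigl(B_0(x',x)+B_L(x',x)\bigr)\le4\gamma B(x',x).
\]

Proposition~\ref{prop:main} now gives
\[
\Ex[R_T]\le\sum_{j=1}^L\Bigl(2\lambda_jk_{j-1}+\frac{72\cdot2^{j-1}T}{\lambda_j}\Bigr)
+\frac{4C}\gamma+3\gamma D+6T\sqrt{k_L/2}+\alpha T .
\]
The $j$th summand equals $24\sqrt{2^{j-1}k_{j-1}T}$. The two terms in $\gamma$ total
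$\sqrt{48CD}\le7\sqrt{CD}$. Either $k_L=0$ or $2^L\ge T$, so $6T\sqrt{k_L/2}\le24\sqrt{2^Lk_LT}$. Hence
$\Ex[R_T]\le24\sqrt{\varrho T}+7\sqrt{CD}+\alpha T$, and $\alpha T\le1$.
\end{proof}

\section{Relation to other dimensions}\label{app:rel}

\paragraph{Neighbouring settings and tools.} Without delay the model is known as mediator feedback
\citep{metelli2021,eldowa2024}. \citet{esposito2023} study delayed outcomes with intermediate states
when the action-to-state map is not given to the learner.

The Tsallis entropy entered bandits through \citet{audibert2009}, and \citet{zimmert2020} added the
Shannon entropy to it to handle delay. Mirror descent on the state law appears in \citet{eldowa2023},
and \citet{eldowa2024} obtain $\sqrt{CT}$ with full information and no delay. Enlarging the denominator
of an estimate is the idea of implicit exploration \citep{kocak2014}. Taking the larger of the
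probabilities at play time and at arrival time is due to \citet{jin2022}. Analysing delayed updates in
their order of arrival follows \citet{joulani2016}. The contraction in Lemma~\ref{lem:floor} is modelled
on the iteration by which \citet{cohen2015} compute Lewis weights.

For deterministic $P$ and approximants that come from nested groups of actions, the regulariser of
Appendix~\ref{app:width} is a nested entropy of the kind used by \citet{martin2022}.
\citet{cesabianchi2017} use chaining under partial feedback. Their levels are finite nets, whereas ours
are subspaces that change with the iterate.

\paragraph{The dimensions compared.} The effective dimension of \citet{baghi2026} is
$\bar v=\sup_xv(x)$, where $v(x)=\Ex[P(A,S)/(xP)_S]$ for $A\sim x$ and $S\sim P_A$. By Jensen's
inequality the mutual information of $A$ and $S$ is at most $\log v(x)$, so $C\le\log\bar v$.
Lemma~\ref{lem:lewis} with $Q=P$ gives $P(a,s)\le w_s$, and hence
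$\bar v\le\sum_s\max_aP(a,s)\le\rank P$. Summing a geometric series gives $\varrho\le12\,C\rank P$, so
Theorem~\ref{thm:width} also replaces $|\Sset|$ by the rank in the bound of \citet{eldowa2023}.

No sublinear bound can depend on $\bar v$ alone. In Lemma~\ref{lem:cube} below, take $\tau_J=\frac12$
and all other $\tau_j=0$. Then $\bar v\le\frac32$, and yet the regret is at least $T/50$.

\section{Proofs: the lower bound}\label{app:lower}

\textbf{Proof idea.} We superpose hypercubes of dimensions $1,2,4,\dots,2^J$. A single hypercube is the
standard hard instance for linear bandits and for fixed expert advice \citep{dani2007,eldowa2023}. The
loss perturbations needed at the different scales form a geometric series, so all of them fit into one
bounded loss.

Fix $\tau_0,\dots,\tau_J\ge0$ with $\sum_j\tau_j\le\frac12$. A state is a tuple
$s=(i_j,\nu_j)_{j=0}^J$ with $i_j\in\{1,\dots,2^j\}$ and $\nu_j\in\{\pm1\}$. Let $\mu$ be uniform on the
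states. An action is an array of signs $a=(a_{j,i})$, where $0\le j\le J$ and $1\le i\le2^j$, and
\begin{equation}\label{eq:cube}
P(a,s)=\mu(s)\Bigl(1+\sum_{j=0}^J\tau_j\,\nu_j\,a_{j,i_j}\Bigr).
\end{equation}
Under every action, each index $i_j$ is uniform.

\begin{lemma}\label{lem:cube}
For the matrix \eqref{eq:cube}, every algorithm has
$\Ex[R_T]\ge\frac1{25}\sum_j\tau_j\sqrt{2^jT}$ on some instance, even without delay.
\end{lemma}

\begin{proof}
Let $\Delta_j=\frac1{20}\sqrt{2^j/T}$. Since $2^J<2T$, we have $\sum_j\Delta_j\le\frac14$. For a
uniformly random sign array $\omega$, let the losses be Bernoulli with the time-independent means
\[
\theta(s)=\frac12-\sum_j\Delta_j\,\nu_j\,\omega_{j,i_j}\in\Bigl[\frac14,\frac34\Bigr].
\]
Then $c(a)=\frac12-\sum_j\tau_j\Delta_j2^{-j}\sum_ia_{j,i}\omega_{j,i}$. So $\omega$ is an optimal
action, and each wrong sign at level $j$ costs $2\tau_j\Delta_j2^{-j}$ per round.

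Bernoulli laws with means $p,p'\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(p-p')^2$.
Flipping $\omega_{j,i}$ changes $\theta(s)$ by $2\Delta_j$ when $i_j=i$ and leaves it unchanged
otherwise. By the chain rule, the divergence between the two laws of the whole history is at most
$T2^{-j}\cdot\frac{16}3(2\Delta_j)^2=\frac4{75}$. By Pinsker's inequality their total variation distance
is below $\frac15$. Averaged over $\omega$, each sign of each $A_t$ is therefore wrong with probability
at least $\frac25$. The average regret is at least $\frac45T\sum_j\tau_j\Delta_j$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from $\Ex[R_T]\le T$ and Theorems~\ref{thm:rank} and~\ref{thm:width} with
$D=dT$. When $d=0$ we may take $D$ arbitrarily small. The additive constant in
Theorem~\ref{thm:width} is $\alpha T$, which may also be taken arbitrarily small. For the lower bounds
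it suffices to force each term separately, since a sum of three terms is at most three times the
largest.

(a) Let $2^j$ be the largest power of two not exceeding $\min\{r-1,T\}$, so that
$2^j\ge\min\{r,T\}/2$. Take $\tau_j=\frac12$ and the other $\tau$ equal to zero. The matrix
\eqref{eq:cube} has rank at most $2^j+1\le r$, and Lemma~\ref{lem:cube} gives
$\Omega(\min\{T,\sqrt{rT}\})$.

Next take $\tau_J=\varepsilon$ and the other $\tau$ equal to zero. Every row is then at $\ell_1$
distance $\varepsilon$ from $\mu$, and Lemma~\ref{lem:cube} gives $\varepsilon T/25$.

The delay term is known. For the $r\times r$ identity matrix and $1\le d\le T/2$, every algorithm has
regret $\Omega(\min\{T,\sqrt{dT\log r}\})$ on some instance. This is Theorem~2 of \citet{baghi2026},
whose construction with $r$ actions, $r-1$ drifting directions and drift budget $T/4$ uses that matrix.
See also \citet{cesabianchi2019}.

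(b) Put $k_{J+1}=0$ and $\tau_j=\frac12(\sqrt{k_j}-\sqrt{k_{j+1}})$, so that
$\sum_{l\ge j}\tau_l=\frac12\sqrt{k_j}\le\frac12$. Keeping only the levels $l<j$ in \eqref{eq:cube}
gives a stochastic matrix $M$ of rank at most $1+\sum_{l<j}2^l=2^j$, with $M_a\ge\mu/2$. Hence
\[
\KL(P_a\,\|\,M_a)\le\sum_s\frac{(P(a,s)-M(a,s))^2}{M(a,s)}\le2\sum_{l\ge j}\tau_l^2\le k_j ,
\]
and $P$ belongs to the class. Moreover
\[
\sum_j\sqrt{2^jk_j}=2\sum_l\tau_l\sum_{j\le l}2^{j/2}\le7\sum_l\tau_l2^{l/2},
\]
so Lemma~\ref{lem:cube} gives regret at least $\frac1{175}\sum_j\sqrt{2^jk_jT}$.

For the delay term let $d\ge1$ and $\tau=\sqrt{k_0}$. Take actions and states in $\{\pm1\}$, with
$P(a,\nu)=(1+\tau a\nu)/2$. Then $\kappa_1\le\tau^2$ and $\kappa_2=0$, so this matrix is in the class.
Divide time into $\lfloor T/d\rfloor$ blocks of length $d$, with independent uniform signs $\omega_l$.
Put $\theta_t(\nu)=(1-\nu\omega_l)/2$ in block $l$, and $\theta_t=\frac12$ in any remaining rounds. No
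outcome from a block can be used within that block, so the learner's expected loss is $T/2$. The best
action gains $\frac12\tau d\,\Ex|\sum_l\omega_l|$ over this, which is $\Omega(\sqrt{k_0dT})$ by
Khintchine's inequality.

(c) Choose $j$ with $r/2\le2^j\le r-1$. Repeat the proof of Lemma~\ref{lem:cube} with $\tau_j=\frac12$
and $\Delta_j=2^j/(20\sqrt T)\le\frac14$, and with the other $\tau$ and $\Delta$ equal to zero. The
matrix has rank at most $r$. The learner now sees only a Bernoulli variable with mean $c(A_t)$, and
flipping one sign moves that mean by $2^{-j}\Delta_j=1/(20\sqrt T)$. The divergence between the two
histories is again at most $\frac4{75}$. So the regret is at least
$\frac45T\tau_j\Delta_j=2^j\sqrt T/50\ge r\sqrt T/100$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Audibert and Bubeck(2009)]{audibert2009}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

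\bibitem[Baghi(2026)]{baghi2026}
M. Baghi. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.

\bibitem[Cesa-Bianchi et~al.(2017)]{cesabianchi2017}
N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of
partial feedback in online nonparametric learning. \emph{COLT}, 2017.

\bibitem[Cesa-Bianchi et~al.(2019)]{cesabianchi2019}
N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits.
\emph{JMLR}, 20, 2019.

\bibitem[Cohen and Peng(2015)]{cohen2015}
M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.

\bibitem[Dani et~al.(2007)]{dani2007}
V. Dani, T. P. Hayes and S. M. Kakade. The price of bandit information for online optimization.
\emph{NIPS}, 2007.

\bibitem[Drazkowski et~al.(2026)]{drazkowski2026}
H. Drazkowski, W.-C. Lee, F. Orabona and Y. Seldin. Best-of-both-worlds causal bandits with mediator
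feedback. arXiv:2612.48989.

\bibitem[Eldowa et~al.(2023)]{eldowa2023}
K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information-theoretic regret bounds for
bandits with fixed expert advice. arXiv:2303.08102, 2023.

\bibitem[Eldowa et~al.(2024)]{eldowa2024}
K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for
bandits with mediator feedback. arXiv:2402.10282, 2024.

\bibitem[Esposito et~al.(2023)]{esposito2023}
E. Esposito, S. Masoudian, H. Qiu, D. van der Hoeven, N. Cesa-Bianchi and Y. Seldin. Delayed bandits:
when do intermediate observations help? \emph{ICML}, 2023.

\bibitem[Jin et~al.(2022)]{jin2022}
T. Jin, T. Lancewicki, H. Luo, Y. Mansour and A. Rosenberg. Near-optimal regret for adversarial MDP
with delayed bandit feedback. \emph{NeurIPS}, 2022.

\bibitem[Joulani et~al.(2016)]{joulani2016}
P. Joulani, A. Gy\"orgy and C. Szepesv\'ari. Delay-tolerant online convex optimization: unified
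analysis and adaptive-gradient algorithms. \emph{AAAI}, 2016.

\bibitem[Koc\'ak et~al.(2014)]{kocak2014}
T. Koc\'ak, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit
problems with side observations. \emph{NIPS}, 2014.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and
in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Lewis(1978)]{lewis1978}
D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63:207--212, 1978.

\bibitem[Liu et~al.(2024)]{liu2024}
Z. Liu, I. Attias and D. M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction
to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.

\bibitem[Martin et~al.(2022)]{martin2022}
M. Martin, P. Mertikopoulos, T. Rahier and H. Zenati. Nested bandits. arXiv:2206.09348, 2022.

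\bibitem[Metelli et~al.(2021)]{metelli2021}
A. M. Metelli, M. Papini, P. D'Oro and M. Restelli. Policy optimization as online learning with
mediator feedback. \emph{AAAI}, 2021.

\bibitem[Zimmert and Seldin(2020)]{zimmert2020}
J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays.
\emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
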